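# Bayesian Reconstruction from Few Training Data

Claude

*Autonomous unpublished manuscript*

**abstract:** Bayesian reconstruction fills in missing observations by means of a prior that has itself been learned, often from far fewer training data than it has parameters. We determine, up to a logarithm, what this costs for Gaussian graphical models. Suppose that there are $n$ variables, $D$ parameters and $N$ training data. We give an explicit procedure that reconstructs most missing values almost as accurately as the true prior does, provided that it receives on the order of $D\ln n/N$ additional random sensors. The bound holds on every network and at every missing rate, and it does not depend on the condition number of the prior. For bounded average degree, $O(\ln n)$ training data and an arbitrarily small additional fraction of sensors therefore suffice. We also prove that order $D/N$ additional sensors can be necessary, and that without them even $\sqrt n$ training data can fail on a sparse network.

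## 1 Introduction

When only part of a spatial field can be measured, the remainder can be estimated by its conditional expectation under a prior distribution. Kataoka, Yasuda and Tanaka [1] applied this Bayesian reconstruction to traffic densities, with a Gaussian graphical model (GGM) on a network of about ten thousand roads. They learned the prior from 359 complete observations. They then evaluated the effect of model errors in a fully connected approximation, and named the shortage of training data as a possible source of these errors. This leaves a basic question open. On a structured network, how much reconstruction accuracy is lost when the number $N$ of training data is far below the number $D$ of parameters?

To our knowledge, existing theory does not answer this question for general GGMs. Learning the prior in total variation requires $N$ of order $D$ [2]. The maximum likelihood estimate may exist for very small $N$ [3], but existence says nothing about accuracy. Bounds for penalized likelihood assume a bounded spectrum or incoherence [4, 5]. The graph can be recovered without a bound on the condition number [6, 7], and small missing clusters can be imputed from their Markov blankets [8]. At high missing rates, however, the conditional expectation involves the inverse of a large submatrix of the precision matrix. This inverse can amplify small errors in the parameters by an arbitrary factor.

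In this paper, we answer the question by measuring the loss in sensors. In the first part, we construct a learning procedure for which $O(D\ln n/N)$ additional sensors compensate for not knowing the prior. In the latter part, we prove the inequality that converts model errors into sensors on an arbitrary network, and we show that the order $D/N$ cannot be improved in general.

The procedure uses score matching [9, 10] and a matrix-valued reweighting. The latter is modeled on leverage-reducing reweighting [11] and on the iteration used in operator scaling [12]. The main new ingredients are the comparison argument in section 3.2, which shows that weights computed from few data are valid for the whole population, and the conversion inequality in section 4.1.

Section 2 describes the setting, the procedure and the main theorem. Section 3 analyzes the learned model, and section 4 evaluates the reconstruction error from above and from below. Section 5 concludes, and two concentration estimates are derived in the appendix.

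## 2 Scheme of Bayesian Reconstruction with a Learned Prior

We write $\langle A,B\rangle=\operatorname{tr}A^\top B$, $\|\cdot\|_F$ for the associated norm, $\|\cdot\|$ for the operator norm, and $\preceq$ for the semidefinite order. The letter $C$ denotes absolute constants. The standard facts on interlacing, majorization and singular values that we use can be found in [13].

### 2.1 Prior Modeling and Performance Measure

Let $G(V,E)$ be a graph on $n\ge2$ vertices. Consider the model

$$P_{\rm model}(x\mid h,Q)\propto\exp\Big(h^\top x-\tfrac12x^\top Qx\Big),\qquad h\in\mathbb R^n,\quad Q\in\mathcal L,\quad Q\succ0,$$

where $\mathcal L$ is the space of symmetric matrices whose off-diagonal entries vanish outside $E$. Each edge has its own coupling, of either sign. Put $d=\dim\mathcal L$, so that there are $D=n+d$ parameters. Our upper bounds hold equally for any other linear space $\mathcal L$ of symmetric matrices, including the one with tied couplings in [1].

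The true prior is $\mathcal N(\mu,\Sigma)$, and we have $N\le D$ independent complete observations from it. We define the *model error* of a matrix $Q\succ0$ by

$$\mathcal B(Q):=\sum_{a=1}^n\big(\sqrt{\lambda_a}-1\big)^2,\qquad \lambda_1\le\dots\le\lambda_n\text{ the eigenvalues of }Q\Sigma. \tag{1}$$

The prior need only belong to the model approximately. We assume that some $Q_0\in\mathcal L$ satisfies $\frac12\Sigma^{-1}\preceq Q_0\preceq2\Sigma^{-1}$, and we put

$$\gamma:=\mathcal B(Q_0),\qquad R:=\gamma+\frac{D\ln n}{N}.$$

For every GGM on $G$, we can take $Q_0=\Sigma^{-1}$ and $\gamma=0$. Since $R\ge\ln2$, additive constants can be absorbed into $CR$.

The procedure is given a number $\delta\in(0,1]$ with $\delta I\preceq\Sigma\preceq\delta^{-1}I$. This number serves only as a numerical tolerance. It may be arbitrarily small, and none of the statistical bounds depends on it.

Sensors are placed at random. Let $\pi_1,\dots,\pi_n$ be a uniformly random ordering of $V$, let $\mathcal O_j=\{\pi_1,\dots,\pi_j\}$, and let $i=\pi_n$ be the vertex to be reconstructed. Fix $k\ge0$ and $s\ge1$ with $k+s<n$. For a fresh observation $x$, we compare two errors:

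- $v:=\operatorname{Var}(x_i\mid x_{\mathcal O_k})$ is the optimal mean square error (MSE) with the true prior and $k$ sensors.
- $e$ is the MSE of a rule that uses the training data and the $k+s$ values $x_{\mathcal O_{k+s}}$.

Both are averages over $x$ only. They are random through the ordering, the training data and any randomization of the rule.

**Theorem 1.** *The rule defined in section 2.2 satisfies, for all $k$ and $s$,*

$$\mathbb E\Big[\big(1-\sqrt{v/e}\,\big)_+^2\Big]\le\frac Cs\Big(\gamma+\frac{D\ln n}{N}\Big). \tag{2}$$

*In particular, $\mathbb P\big(e>(1+\varepsilon)v\big)\le CR/(\varepsilon^2s)$ for $0<\varepsilon\le1$.*

The comparison is multiplicative, so it remains meaningful however small $v$ is. For a GGM of bounded average degree and $s=\alpha n$, the right-hand side of (2) is $O(\ln n/(\alpha N))$. Thus logarithmically many training data nearly reproduce, at missing rate $p-\alpha$, the accuracy of the true prior at missing rate $p$.

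### 2.2 Model Selection using Reweighted Score Matching

Apply to the training data an orthogonal $N\times N$ matrix with constant first row. This gives the sample mean $\hat\mu$ and $N-1$ independent $\mathcal N(0,\Sigma)$ vectors, which are independent of $\hat\mu$. Form three batches of $m=\lfloor(N-1)/3\rfloor$ of these vectors, with second-moment matrices $S_1,S_2,S_3$. Put

$$\eta:=\frac{\delta^2}{4n},\qquad\tau:=\frac m{640\ln n}.$$

Then $\eta\operatorname{tr}Q_0$, $\eta\|Q_0\|_F^2$ and $\eta\operatorname{tr}\Sigma$ are all at most one. If $\tau<1$, then $n\le CR$, our upper bounds are trivial, and we output $\hat Q=\eta I$. From now on we assume $\tau\ge1$.

**Step 1 (preconditioning).** Minimize $\operatorname{tr}A(S_1+\eta I)-\ln\det A$ over positive definite $A\in\mathcal L$. Let $\Gamma$ be the inverse of the minimizer.

**Step 2 (reweighting).** Let $A_1,\dots,A_d$ be an orthonormal basis of $\mathcal L$, and define the $n\times d$ matrix $X(y):=\Gamma^{1/2}[A_1y,\dots,A_dy]$. For $b=2,3$, define

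$$\mathcal G_b(W):=\operatorname{ave}_b\,X(y)^\top WX(y),\qquad\mathcal K_b(Z):=\operatorname{ave}_b\,X(y)ZX(y)^\top,$$

where $\operatorname{ave}_b$ is the average over $y$ in batch $b$. Define also

$$\Phi_{b,\theta}(W):=\Big(I+\theta^{-1}\mathcal K_b\big[(\eta I+\mathcal G_b(W))^{-1}\big]\Big)^{-1}. \tag{3}$$

Starting from $I$, apply $\Phi_{2,\tau/6}$ a total of $t_0=\lceil\log_2(1+d\|\Gamma\|/(\eta\delta))\rceil$ times, and call the result $\hat W$.

**Step 3 (score matching).** Let $\hat A$ minimize

$$\operatorname{tr}(A\Gamma AS_3)+\eta\|A\|_F^2-2\operatorname{tr}\big(\Gamma^{1/2}\hat W\Gamma^{1/2}A\big) \tag{4}$$

over $\mathcal L$, and put

$$\hat Q:=\hat A\,\Gamma^{1/2}\hat W\Gamma^{1/2}\hat A+\eta I.$$

**Reconstruction.** Draw $j$ uniformly from $\{k+\lceil s/2\rceil,\dots,k+s\}$. Output the conditional mean of $x_i$ given $x_{\mathcal O_j}$ under $\mathcal N(\hat\mu,\hat Q^{-1})$.

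The learning consists of one convex program, logarithmically many matrix inversions and one linear system. The matrix $\hat Q$ is in general dense, and the same matrix serves for all missing rates.

The reason for step 2 is the following. When many parameters act on a few directions, maximum likelihood can fit the training data exactly in those directions and assign them an enormous precision. One such false constraint can spoil the reconstruction at every vertex. Step 2 suppresses these directions. By (1), giving up a direction entirely costs only one unit of model error.

**Theorem 2.** *The learned precision matrix satisfies $\mathbb E\min\{\mathcal B(\hat Q),n\}\le CR$.*

## 3 Analysis of the Learned Model

In this section, we prove Theorem 2. We use the notation

$$F(A):=\Gamma^{1/2}A\Sigma^{1/2},\qquad F_0:=F(Q_0),\qquad F_*:=\Gamma^{1/2}\Sigma^{-1/2}.$$

### 3.1 Preconditioning by Maximum Likelihood

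Although $\Gamma$ may be far too small in some directions, it is accurate in most of them.

**Lemma 1.** *There is an orthogonal matrix $U$, depending on the data only through the first batch, such that*

$$\mathbb E\|F_0-U\|_F^2+\mathbb E\|F_*-U\|_F^2\le CR.$$

*Proof.* Put $P=Q_0^{-1/2}\Gamma^{-1}Q_0^{-1/2}$, $\tilde S=Q_0^{1/2}S_1Q_0^{1/2}$ and $\Omega=\mathbb E\tilde S$. The eigenvalues of $\Omega$ are those of $Q_0\Sigma$, so $\|\Omega\|\le2$ and $\|I-\Omega\|_F^2\le6\gamma$.

Stationarity in step 1 means that $\operatorname{tr}A\Gamma=\operatorname{tr}A(S_1+\eta I)$ for all $A\in\mathcal L$. Taking $A=Q_0$ and $A=\Gamma^{-1}$ gives

$$\operatorname{tr}P^{-1}\le\operatorname{tr}\tilde S+1,\qquad\langle P,\tilde S\rangle\le n. \tag{5}$$

For $\lambda>0$, define

$$g(\lambda):=\frac{2(\lambda-1)}{\lambda+1},\qquad\psi(\lambda):=\frac1\lambda-1+g(\lambda)=\frac{(\lambda-1)^2}{\lambda(\lambda+1)}.$$

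These functions satisfy

$$1+g(\lambda)\le\lambda,\qquad\psi(\lambda)\ge\tfrac14g(\lambda)^2,\qquad\psi(\lambda)\ge(\lambda^{-1/2}-1)^2.$$

The first inequality and (5) give $\operatorname{tr}\tilde S+\langle g(P),\tilde S\rangle\le n$. Hence $\Psi:=\operatorname{tr}\psi(P)$ obeys

$$\Psi\le1+\langle g(P),I-\tilde S\rangle\le1+24\gamma+\tfrac18\|g(P)\|_F^2+\Big[\langle g(P),\Omega-\tilde S\rangle-\tfrac1{16}\|g(P)\|_F^2\Big].$$

Here $\frac18\|g(P)\|_F^2\le\Psi/2$. The matrix $P$ lies in the fixed $d$-dimensional space $Q_0^{-1/2}\mathcal LQ_0^{-1/2}$, so Lemma A.1 bounds the expectation of the bracket by $CR$. Therefore $\mathbb E\Psi\le CR$.

The singular values of $\Gamma^{1/2}Q_0^{1/2}$ are the eigenvalues of $P^{-1/2}$. This matrix is thus within Frobenius distance $\sqrt\Psi$ of its orthogonal polar factor $U_0$. The matrices $Q_0^{1/2}\Sigma^{1/2}$ and $Q_0^{-1/2}\Sigma^{-1/2}$ are inverse transposes of each other, so they share a polar factor $U_1$. Both have norm at most $\sqrt2$ and lie within $\sqrt{2\gamma}$ of $U_1$. Multiplying them on the left by $\Gamma^{1/2}Q_0^{1/2}$ gives $F_0$ and $F_*$. Each product is within $\sqrt{2\Psi}+\sqrt{2\gamma}$ of $U:=U_0U_1$. ∎

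### 3.2 Validity of the Weights

Define the empirical norm

$$\|A\|_{\rm emp}^2:=\operatorname{tr}(A\Gamma AS_3)+\eta\|A\|_F^2.$$

It does not control $\|F(A)\|_F$, because a matrix in $\mathcal L$ may annihilate the whole batch. The next lemma shows that reweighting restores this control simultaneously for all $A$.

**Lemma 2.** *We always have $0\prec\hat W\preceq I$ and $\operatorname{tr}(I-\hat W)\le6d/\tau$. With probability at least $1-8n^{-3}$,*

$$\|\hat W^{1/2}F(A)\|_F\le2\|A\|_{\rm emp}\qquad\text{for all }A\in\mathcal L. \tag{6}$$

*Proof.* Condition on the first batch. We use the index $b=\infty$ when $\operatorname{ave}_b$ is replaced by the expectation over $y\sim\mathcal N(0,\Sigma)$.

The maps $\mathcal G_b$ and $\mathcal K_b$ preserve the semidefinite order and are adjoint to each other. Hence $\Phi_{b,\theta}$ is continuous and order preserving, and its values are positive definite and at most $I$. Its iterates from $I$ decrease to a fixed point $W\succ0$. With $Z=(\eta I+\mathcal G_b(W))^{-1}$, equation (3) gives

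$$\operatorname{tr}(I-W)=\theta^{-1}\langle W,\mathcal K_b(Z)\rangle=\theta^{-1}\langle\mathcal G_b(W),Z\rangle\le d/\theta.$$

Every iterate dominates the fixed point, which proves the first assertion.

Let $W_*$ be the fixed point obtained in this way from the population map $\Phi_{\infty,\tau}$. Put $Z_*=(\eta I+\mathcal G_\infty(W_*))^{-1}$. Neither matrix depends on batches 2 and 3. The centered Gaussian matrix $Y=W_*^{1/2}X(y)Z_*^{1/2}$ satisfies

$$\mathbb EY^\top Y\preceq I,\qquad\mathbb EYY^\top=\tau(I-W_*)\preceq\tau I.$$

By Lemma A.2, with probability at least $1-8n^{-3}$, the following hold for both $b=2$ and $b=3$:

$$\tfrac12Z_*^{-1}\preceq\eta I+\mathcal G_b(W_*)\preceq\tfrac32Z_*^{-1},\qquad\mathcal K_b(Z_*)\succeq\tau\big(\tfrac12W_*^{-1}-I\big). \tag{7}$$

The rest of the argument is deterministic. Suppose that $0\preceq W\preceq cW_*$ with $c\ge4$. Then $\eta I+\mathcal G_2(W)\preceq\frac{3c}2Z_*^{-1}$, and so

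$$\Phi_{2,\tau/6}(W)^{-1}\succeq I+\frac4{c\tau}\mathcal K_2(Z_*)\succeq\Big(1-\frac4c\Big)I+\frac2cW_*^{-1}\succeq\frac2cW_*^{-1}.$$

One iteration therefore improves $W\preceq cW_*$ to $W\preceq\frac c2W_*$. At the start,

$$\|W_*^{-1}\|\le1+\eta^{-1}\|\mathcal K_\infty(I)\|\le1+\frac{d\|\Gamma\|}{\eta\delta}\le2^{t_0}.$$

By induction, the $t$-th iterate is at most $\max\{2^{t_0-t},2\}W_*$. Thus $\hat W\preceq2W_*$. Using (7) for the third batch, and $W_*\preceq I$, we obtain

$$\mathcal G_\infty(\hat W)\preceq2Z_*^{-1}\preceq4\big(\eta I+\mathcal G_3(W_*)\big)\preceq4\big(\eta I+\mathcal G_3(I)\big).$$

Evaluating both sides on the coordinate vector of $A$ gives (6). ∎

Concentration was applied only at the pair $(W_*,Z_*)$. This is why one batch can be reused through arbitrarily many iterations, and why the condition number does not enter the number of training data.

### 3.3 Error of the Score Matching Step

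*Proof of Theorem 2.* Put $S=\Sigma^{-1/2}S_3\Sigma^{-1/2}$ and $\Delta=\hat A-Q_0$. The objective (4) equals

$$\|F(A)S^{1/2}\|_F^2+\eta\|A\|_F^2-2\langle F(A),\hat WF_*\rangle.$$

Its normal equation in the direction $\Delta$ reads

$$\|\Delta\|_{\rm emp}^2=\langle F(\Delta),\hat WF_*-F_0S\rangle-\eta\langle\Delta,Q_0\rangle.$$

We decompose

$$\hat WF_*-F_0S=\hat W(F_*-U)+\hat WU(I-S)+(\hat WU-F_0)S.$$

Let $\Pi$ be the orthogonal projection onto the matrix space $\hat W^{1/2}F(\mathcal L)$. On the event (6), the Cauchy–Schwarz inequality gives

$$\|\Delta\|_{\rm emp}\le2\|F_*-U\|_F+2\big\|\Pi\big(\hat W^{1/2}U(I-S)\big)\big\|_F+\|(\hat WU-F_0)S^{1/2}\|_F+1. \tag{8}$$

The matrix $S$ has mean $I$ and is independent of $U$, $\hat W$, $F_0$ and $\Pi$. Moreover, $\operatorname{Var}\langle M,S\rangle\le2\|M\|_F^2/m$ for every fixed $M$. Summing over an orthonormal basis of the range of $\Pi$, we find that the second norm on the right of (8) has mean square at most $2d/m$. The third has mean square

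$$\mathbb E\|\hat WU-F_0\|_F^2\le2\,\mathbb E\operatorname{tr}(I-\hat W)+2\,\mathbb E\|F_0-U\|_F^2.$$

By Lemmas 1 and 2, the right-hand side of (8) has mean square at most $CR$.

Now stack $\hat W^{1/2}F(\hat A)$ on top of $\sqrt\eta\,\Sigma^{1/2}$. The singular values of this $2n\times n$ matrix are the square roots of the eigenvalues of $\hat Q\Sigma$. Compare it with $U$ stacked on top of zero. By Mirsky's inequality, the Euclidean distance between the two lists of singular values is at most the Frobenius distance between the matrices. Hence

$$\mathcal B(\hat Q)\le\|\hat W^{1/2}F(\hat A)-U\|_F^2+1.$$

On the event (6), we also have

$$\|\hat W^{1/2}F(\hat A)-U\|_F\le2\|\Delta\|_{\rm emp}+\|F_0-U\|_F+\sqrt{\operatorname{tr}(I-\hat W)}.$$

This event therefore contributes at most $CR$ to $\mathbb E\min\{\mathcal B(\hat Q),n\}$, and its complement contributes at most $8n^{-2}$. ∎

## 4 A Statistical Analysis of the Reconstruction Error

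### 4.1 Conversion of Model Errors into Sensors

We now relate the model error to the reconstruction performance. The following inequality holds for an arbitrary pair of Gaussian distributions, and hence on every network.

**Proposition 1.** *Let $Q\succ0$ be fixed, and draw $j$ as in section 2.2. Let $e_j$ be the true MSE of the conditional mean of $x_i$ given $x_{\mathcal O_j}$ under the model $\mathcal N(\mu,Q^{-1})$. Then*

$$\mathbb E\big(1-\sqrt{v/e_j}\,\big)_+^2\le\frac{8\,\mathcal B(Q)}s.$$

*Proof.* Let $w_j$ be the conditional variance of $x_i$ given $x_{\mathcal O_j}$ under the model. We compare $w_j$ first with $v$ and then with $e_j$.

Fix $j$, $\mathcal O_k$ and the set $\mathcal T=(\mathcal O_j\setminus\mathcal O_k)\cup\{i\}$. Given these, $i$ is uniform in $\mathcal T$. For $l\in\mathcal T$, let $v^{(l)}$ be the true variance of $x_l$ given $x_{\mathcal O_k}$. Let $w^{(l)}$ be its model variance given all the other variables in $\mathcal O_k\cup\mathcal T$. Thus $v=v^{(i)}$ and $w_j=w^{(i)}$.

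Take any $\mathcal A\subseteq\mathcal T$, and consider $x_{\mathcal A}$ conditioned on the other variables in $\mathcal O_k\cup\mathcal T$. Let $\Lambda$ be its true covariance matrix and $P$ its model precision matrix. Then $\Lambda_{ll}\le v^{(l)}$ and $P_{ll}=1/w^{(l)}$.

Marginalization restricts both covariance forms to a subspace, and conditioning restricts both precision forms to a subspace. Two applications of interlacing show that the $a$-th smallest eigenvalue of $P\Lambda$ is at least $\lambda_a$, as defined in (1). Write $P^{1/2}\Lambda^{1/2}$ as the sum of the products of the $l$-th column of $P^{1/2}$ with the $l$-th row of $\Lambda^{1/2}$. The triangle inequality for the nuclear norm $\|\cdot\|_*$ gives

$$\sum_{a\le|\mathcal A|}\sqrt{\lambda_a}\le\|P^{1/2}\Lambda^{1/2}\|_*\le\sum_{l\in\mathcal A}\sqrt{P_{ll}\Lambda_{ll}}\le\sum_{l\in\mathcal A}\sqrt{v^{(l)}/w^{(l)}}.$$

Since $\mathcal A$ is arbitrary, $(1-\sqrt{v^{(l)}/w^{(l)}})_{l\in\mathcal T}$ is weakly majorized by $(1-\sqrt{\lambda_a})_{a\le|\mathcal T|}$. The function $t\mapsto t_+^2$ is nondecreasing and convex, so

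$$\mathbb E\big(1-\sqrt{v/w_j}\,\big)_+^2\le\mathbb E\frac{\mathcal B(Q)}{j-k+1}\le\frac{2\mathcal B(Q)}s. \tag{9}$$

Next, fix the ordering. For $0\le l<n$, let $u_l^\top(x-\mu)$ be the model residual of $x_{\pi_{l+1}}$ given $x_{\mathcal O_l}$, normalized to have model variance one. The matrix $M$ with rows $u_l^\top$ satisfies $MQ^{-1}M^\top=I$. Hence $M\Sigma M^\top$ has eigenvalues $\lambda_1,\dots,\lambda_n$. Its diagonal entries are the ratios of true MSE to model variance for the successive predictions.

The diagonal of a symmetric matrix is majorized by its eigenvalues, and $(\sqrt t-1)^2$ is convex. Therefore

$$\sum_l\Big(\sqrt{u_l^\top\Sigma u_l}-1\Big)^2\le\mathcal B(Q).$$

The pair $(\mathcal O_l,\pi_{l+1})$ has the same law as $(\mathcal O_l,i)$, and $j$ is uniform on at least $s/2$ values. Consequently,

$$\mathbb E\big(\sqrt{e_j/w_j}-1\big)^2\le\frac{2\mathcal B(Q)}s. \tag{10}$$

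For $a,b>0$, we have $(1-a/b)_+\le(1-a)_++(b-1)_+$. Applying this with $a=\sqrt{v/w_j}$ and $b=\sqrt{e_j/w_j}$, and using (9) and (10), proves the proposition. ∎

*Proof of Theorem 1.* Condition on $\hat Q$, and first use the true mean $\mu$. The loss is at most one and $s\le n$, so Proposition 1 bounds its expectation by $8\min\{\mathcal B(\hat Q),n\}/s$. By Theorem 2, the average of this bound is at most $CR/s$.

The actual residual is $u^\top(x-\hat\mu)$, where $u$ is independent of $\hat\mu$ and $u^\top\Sigma u=e_j$. Hence $e=e_j(1+\xi^2/N)$ with $\xi$ standard normal, and

$$\big(1-\sqrt{v/e}\,\big)_+\le\big(1-\sqrt{v/e_j}\,\big)_++\frac{\xi^2}{2N}.$$

The last term has mean square at most $1/N\le CR/s$. This proves (2), and the probability bound follows from Markov's inequality. ∎

### 4.2 Necessity of the Additional Sensors

We finally show that the additional sensors are needed by every method, including nonlinear and computationally unrestricted ones.

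**Theorem 3.** *Let $n$ be even and sufficiently large, let $k=n/2$, and let $1\le N\le s\le n/2000$. There is a graph on $n$ vertices with*

$$D\le C(Ns+n\ln^2n)$$

*and the following property. For every reconstruction rule that uses $N$ training data and $k+s$ sensors, and every $\kappa>0$, there is a GGM prior on this graph, with a valid tolerance $\delta$, for which $\mathbb P(e>\kappa v)\ge0.9$.*

When $Ns\ge n\ln^2n$, the insufficient number $s$ of sensors is at least $D/(CN)$. In this range, Theorem 1 is therefore optimal up to the factor $\ln n$.

*Proof.* We hide about $s$ linear constraints in cliques that are too large to be learned. We then spread their effect over all the vertices by sparse known constraints.

*The graph.* Put $r=N+1$, $\ell=400r$ and $b=\lceil16s/\ell\rceil$. Choose disjoint vertex sets $\mathcal C_1,\dots,\mathcal C_b$ of size $\ell$. They occupy at most $816s\le n/2$ vertices. Put $q=n/2-s-1$, and fix a set $\mathcal J$ of $q$ other vertices.

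Call $\mathcal C_a$ balanced if between $\ell/4$ and $3\ell/4$ of its vertices lie in $\mathcal O_k$. By Chebyshev's inequality, this fails with probability at most $4/\ell\le1/200$. So at least half of the sets are balanced with probability at least $0.99$. In that case, the set $\mathcal Z$ of vertices outside $\mathcal O_k$ that belong to balanced sets has size at least $b\ell/8\ge2s$. Hence $|V\setminus(\mathcal O_k\cup\mathcal Z)|\le q$.

Let $H$ be a $q\times n$ matrix whose entries are independently standard normal with probability $10\ln n/n$ and zero otherwise. A random $q\times q$ bipartite graph with edge probability at least $2\ln q/q$ has a perfect matching with probability $1-o(1)$ [14]. Consequently, any prescribed $q$ columns of $H$ are independent with probability $1-o(1)$.

By averaging, we can fix $H$ so that each row has at most $30\ln n$ nonzero entries, the columns in $\mathcal J$ are independent, and the following two conditions hold for at least 98% of the orderings:

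1. The columns in $V\setminus(\mathcal O_k\cup\mathcal Z)$ are independent.
2. The $q$ columns in $V\setminus(\mathcal O_{k+s}\cup\{i\})$ are independent.

We call such orderings good. Define $G$ by making each $\mathcal C_a$, and the support of each row of $H$, a clique. This graph satisfies the stated bound on $D$.

*The priors.* Given $\ell\times r$ matrices $M_a$ and $\epsilon>0$, generate $x$ from independent standard normal vectors $z_a,\zeta_a,\zeta_0$ as follows. Put $x_{\mathcal C_a}=M_az_a+\epsilon\zeta_a$. Let the remaining variables outside $\mathcal J$ be independent standard normals. Determine $x_{\mathcal J}$ from $Hx=\epsilon\zeta_0$.

The density of $x$ factorizes over the cliques and single vertices, so this is a nondegenerate GGM on $G$. We can write $x=x^0+\epsilon\zeta$, where $x^0\in\ker H$ and the independent noise $\zeta$ has a law that does not involve the $M_a$. We now draw the entries of the $M_a$ as independent standard normals.

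*The true prior.* Almost surely, any $r$ rows of $M_a$ are independent. Thus $x^0_{\mathcal O_k}$ linearly determines $x^0_{\mathcal Z}$. For a good ordering, condition 1 and $Hx^0=0$ then determine all of $x^0$. Hence $v\to0$ as $\epsilon\to0$, almost surely on the good orderings.

*The learner.* Reveal to the learner the noise vectors $\zeta$ of all $N+1$ observations, so that its problem no longer depends on $\epsilon$. The noiseless values of these observations on $\mathcal C_a$ form the matrix $M_a[z_a^{(1)},\dots,z_a^{(r)}]$. The second factor is almost surely invertible, so this product has a density. Since the coordinates outside $\mathcal J$ parametrize $\ker H$, the $N+1$ noiseless observations have a joint density on $(\ker H)^{N+1}$.

By condition 2, $\ker H$ contains a vector that vanishes on $\mathcal O_{k+s}$ and equals one at $i$. Therefore, for a good ordering, $x_i^0$ has a conditional density given everything the learner knows. By dominated convergence, there is $t>0$, independent of $\epsilon$ and of the rule, such that the estimate $\hat x_i$ satisfies

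$$\mathbb P\big(|\hat x_i-x_i|\le t,\ \text{good}\big)\le0.005.$$

If $e\le t^2/2$, then $|\hat x_i-x_i|\le t$ with conditional probability at least $1/2$. Hence $\mathbb P(e\le t^2/2,\ \text{good})\le0.01$.

Choose $\epsilon$ so small that $\mathbb P(\kappa v>t^2/2,\ \text{good})\le0.01$. Then choose a deterministic $\delta$ that is valid with probability at least $0.99$. With probability at least $0.95$, the tolerance is valid and $e>\kappa v$. Some fixed choice of the $M_a$ does at least as well as this average. ∎

Taking $N=s=\lceil\sqrt n\rceil$ gives a network of average degree $O(\ln^2n)$ on which no method with $\sqrt n$ training data comes within a bounded factor of the true prior at the same missing rate. On the same network, Theorem 1 needs only $O(\ln^3n)$ training data once the missing rate is lowered by any fixed amount.

## 5 Conclusion

We have shown that, in Gaussian Bayesian reconstruction, learning a $D$-parameter prior from $N$ complete observations costs $O(D\ln n/N)$ randomly placed sensors. This holds whatever the network, the missing rate and the conditioning of the prior, and a cost of order $D/N$ is unavoidable in general. For a fixed additional fraction of sensors, the relevant measure of model size is thus the number of parameters per vertex. This shows that having far fewer training data than parameters, as in [1], need not be an obstacle.

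The guarantee concerns most missing values. It does not bound the average of $e/v$, which can be dominated by a few vertices. Whether the factor $\ln n$ can be removed remains open, as do the cases of incomplete training data and non-Gaussian priors.

## Appendix A: Concentration Estimates

**Lemma A.1.** *Let $\mathcal L'$ be a $d$-dimensional space of symmetric $n\times n$ matrices. Let $\tilde S$ be the second-moment matrix of $m$ independent $\mathcal N(0,\Omega)$ vectors, with $\|\Omega\|\le2$. For $g(P)=2I-4(I+P)^{-1}$,*

$$\mathbb E\sup_{P\in\mathcal L',\,P\succ0}\Big[\langle g(P),\Omega-\tilde S\rangle-\tfrac1{16}\|g(P)\|_F^2\Big]\le C\Big(1+\frac{d\ln n}m\Big).$$

*Proof.* We have $\|g(P)\|\le2$. Each entry of $g(P)$ is a polynomial of degree at most $n$ in the coordinates of $P$, divided by $\det(I+P)>0$. Comparing all the entries with all the points of $n^{-2}\mathbb Z\cap[-2,2]$ thus amounts to evaluating the signs of $K=n^2(4n^2+1)$ polynomials.

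By Warren's theorem, $K\ge d$ real polynomials of degree at most $n$ in $d$ variables have at most $(8\mathrm e\,nK/d)^d$ sign patterns [15, 16]. Choosing one matrix for each pattern gives a deterministic set of at most $n^{Cd}$ matrices $g'$. Every $g(P)$ is within Frobenius distance $1/n$ of one of them.

For fixed $g'$, let $\beta_a$ be the eigenvalues of $\Omega^{1/2}g'\Omega^{1/2}$. Then $|\beta_a|\le4$ and $\sum_a\beta_a^2\le4\|g'\|_F^2$. Since $t-\ln(1+t)\le t^2$ for $t\ge-1/2$, the choice $\theta=1/256$ gives

$$\ln\mathbb E\exp\big(\theta m\langle g',\Omega-\tilde S\rangle\big)=\frac m2\sum_a\big[2\theta\beta_a-\ln(1+2\theta\beta_a)\big]\le\frac{\theta m}{32}\|g'\|_F^2.$$

Summing the exponential moments and applying Jensen's inequality, we obtain

$$\mathbb E\max_{g'}\Big[\langle g',\Omega-\tilde S\rangle-\tfrac1{32}\|g'\|_F^2\Big]\le\frac{Cd\ln n}m.$$

Replacing $g'$ by a nearby $g(P)$ changes the inner product by at most $(\operatorname{tr}\Omega+\operatorname{tr}\tilde S)/n$, whose mean is at most four. Also, $\frac1{32}\|g'\|_F^2\le\frac1{16}\|g(P)\|_F^2+1$. The lemma follows. ∎

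**Lemma A.2.** *Let $Y$ be an $n\times d$ matrix with centered jointly Gaussian entries. Suppose that $\mathbb EY^\top Y\preceq I$ and $\mathbb EYY^\top\preceq\tau I$, where $\tau\ge1$. For independent copies $Y_1,\dots,Y_m$, with probability at least $1-2(n+d)\exp(-m/(128\tau))$,*

$$\Big\|\frac1m\sum_\nu Y_\nu^\top Y_\nu-\mathbb EY^\top Y\Big\|\le\frac12,\qquad\Big\|\frac1m\sum_\nu Y_\nu Y_\nu^\top-\mathbb EYY^\top\Big\|\le\frac\tau2.$$

*Proof.* For a centered Gaussian matrix $X$, put $\sigma(X)^2=\max\{\|\mathbb EX^\top X\|,\|\mathbb EXX^\top\|\}$. We use the pairing estimate behind the noncommutative Khintchine inequality [17]: for centered jointly Gaussian matrices,

$$\|\mathbb E\,X_1\cdots X_{2q}\|\le(2q-1)!!\prod_j\sigma(X_j). \tag{11}$$

To verify it, write $X_j=\sum_lz_lX_{j,l}$ with independent standard normal $z_l$, and expand by Wick's formula. Give each pair in a pairing its own auxiliary tensor factor. The corresponding term is then a product of $2q$ operators. The $j$-th is the block row or block column $(X_{j,l})_l$ tensored with identities, and has norm at most $\sigma(X_j)$. This proves (11).

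We have $\sigma(Y)\le\sqrt\tau$, and $\sigma(Yu)\le1$ for every unit vector $u$. Apply (11) to $(Yu)^\top(YY^\top)^{q-1}(Yu)$ and to $(YY^\top)^q$. For both $M=Y^\top Y$ and $M=YY^\top/\tau$, this yields

$$\|\mathbb EM^q\|\le(2q-1)!!\,\tau^{q-1}\le2^qq!\,\tau^{q-1}.$$

Summing the exponential series for $|\theta|\le1/(4\tau)$ gives

$$\ln\mathbb E\exp(\theta M)\preceq\mathbb E\exp(\theta M)-I\preceq\theta\,\mathbb EM+8\theta^2\tau I.$$

For independent random symmetric matrices $B_\nu$ and a fixed symmetric $B_0$, Tropp's inequality [18] states that

$$\mathbb E\operatorname{tr}\exp\Big(B_0+\sum_\nu B_\nu\Big)\le\operatorname{tr}\exp\Big(B_0+\sum_\nu\ln\mathbb E\exp B_\nu\Big).$$

Take $B_\nu=\theta M_\nu$ and $B_0=-m\theta\,\mathbb EM$. The right-hand side is at most $\exp(8m\theta^2\tau)$ times the dimension of $M$. Markov's inequality with $\theta=\pm1/(32\tau)$ bounds each of the two spectral tails by that dimension times $\exp(-m/(128\tau))$. Adding the four tails completes the proof. ∎

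## References

[1] S. Kataoka, M. Yasuda and K. Tanaka, Bayesian reconstruction of missing observations, arXiv:1404.5793 (2014).

[2] L. Devroye, A. Mehrabian and T. Reddad, The minimax learning rates of normal and Ising undirected graphical models, *Electron. J. Stat.* 14 (2020).

[3] C. Uhler, Geometry of maximum likelihood estimation in Gaussian graphical models, *Ann. Statist.* 40 (2012).

[4] A. J. Rothman, P. J. Bickel, E. Levina and J. Zhu, Sparse permutation invariant covariance estimation, *Electron. J. Stat.* 2 (2008).

[5] P. Ravikumar, M. J. Wainwright, G. Raskutti and B. Yu, High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence, *Electron. J. Stat.* 5 (2011).

[6] S. Misra, M. Vuffray and A. Y. Lokhov, Information theoretic optimal learning of Gaussian graphical models, arXiv:1703.04886.

[7] J. Kelner, F. Koehler, R. Meka and A. Moitra, Learning some popular Gaussian graphical models without condition number bounds, arXiv:1905.01282.

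[8] K. A. Chandrasekher, A. El Alaoui and A. Montanari, Imputation for high-dimensional linear regression, arXiv:2001.09180.

[9] A. Hyvärinen, Estimation of non-normalized statistical models by score matching, *J. Mach. Learn. Res.* 6 (2005).

[10] P. G. M. Forbes and S. Lauritzen, Linear estimating equations for exponential families with application to Gaussian linear concentration models, *Linear Algebra Appl.* 473 (2015).

[11] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford, Uniform sampling for matrix approximation, *Proc. ITCS* (2015).

[12] L. Gurvits, Classical complexity and quantum entanglement, *J. Comput. System Sci.* 69 (2004).

[13] R. Bhatia, *Matrix Analysis*, Springer (1997).

[14] P. Erdős and A. Rényi, On random matrices, *Publ. Math. Inst. Hungar. Acad. Sci.* 8 (1964).

[15] H. E. Warren, Lower bounds for approximation by nonlinear manifolds, *Trans. Amer. Math. Soc.* 133 (1968).

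[16] P. W. Goldberg and M. R. Jerrum, Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers, *Mach. Learn.* 18 (1995).

[17] A. Buchholz, Operator Khintchine inequality in non-commutative probability, *Math. Ann.* 319 (2001).

[18] J. A. Tropp, User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.* 12 (2012).
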